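# STOCHASTIC MINIMIZATION OF A CONVEX FUNCTION WHOSE LEVEL SETS ARE UNKNOWN

Claude

*Autonomous unpublished manuscript*

A Lipschitz convex function on $R^N$, possibly nonsmooth or singular, is minimized from subgradients measured with isotropic Gaussian noise of known intensity. The Gaussian width of a level set defines an ideal number of measurements, which averaging attains asymptotically in regular problems. In general the noise term of the standard bound exceeds this number by a factor $J$, which can be of order $N$. A method is given that needs only a few numerical bounds, uses no matrices, and lowers this factor to $J^{2/3}$, up to logarithms. No method can lower the exponent below $1/2$.

## 1. INTRODUCTION

Two results on averaged stochastic approximation were obtained in [1] (see also [2, 3]). For a smooth strongly convex function, averaging is asymptotically as accurate as the best linear algorithm that knows the Hessian. For an arbitrary convex function, it attains the worst-case rate of [4] up to a logarithm. The first result concerns the particular function being minimized, and says that ignorance of its geometry costs nothing. The second concerns only the worst function in a class. We ask how much of the first survives under the assumptions of the second.

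Asymptotic optimality has been extended to constrained and nonsmooth problems with a regular solution [5, 6]. Finite-sample bounds for individual smooth strongly convex problems are given in [7]. A complexity for an individual convex function was introduced in [8], with an adaptive method for $N=1$. Restarts [9] take into account the radius of the level sets, but their guarantee charges for the noise in all $N$ directions, however thin these sets are.

Here the question is studied for isotropic Gaussian noise of known intensity. Theorem 1 improves the noise term of the standard bound, up to logarithms, by a power of the thinness of the level set. It holds for every Lipschitz convex function, and the method needs a bound on the width of this set but neither its shape nor its orientation. Theorem 2 shows that a loss polynomial in $N$ is unavoidable. Thus the standard bound can be improved, while the principle of [1] does not extend in full. The exponents in the two theorems do not coincide.

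The method has the form of an accelerated proximal scheme [10–12]. Its inner process is that of Entropy-SGD [14], and we analyze this process with the transport inequalities of [15]. Random linear perturbations have been used for other purposes in [16, 17], and Lemma 4 uses the Gaussian-channel form of Eldan's stochastic localization [18]. The new point is that these devices together prevent the main error of the inner process from accumulating. The lower bound combines Nemirovski's chain [19] with a wall function in the spirit of [20].

## 2. STATEMENT OF THE PROBLEM

Below, $\mathbf M$ denotes expectation, $|x|$ the Euclidean norm, $\zeta$ a standard Gaussian vector in $R^N$, and $C$ various absolute constants. The Gaussian width of a compact set $Q$ is $w(Q)=\mathbf M\max_{x\in Q}(\zeta,x)$. The following conditions are imposed.

1. The function $f$ is convex on $R^N$ and attains its minimum $f^*$ at a point $x^*$. A point $x_0$ with $|x_0-x^*|\le D$ is given.

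2. A measurement at any point $x$ gives $y(x)=g+\sigma\xi$, where $\sigma>0$ is known. Conditionally on the past, $\mathbf Mg$ is a subgradient of $f$ at $x$ and $\mathbf M|g|^2\le G^2$. The vector $\xi$ is standard Gaussian and independent of $g$ and of the past. In particular, $f$ is Lipschitz with constant $G$.

3. The accuracy satisfies $0<\varepsilon\le GD$. With $X_\varepsilon=\{x: f(x)\le f^*+\varepsilon\}$ and $Q=\{x\in X_\varepsilon:|x-x^*|\le D\}$, a number $W$ is known such that
$$D+w(Q)\le W\le 2\sqrt N D.$$

Condition 3 does not restrict $f$, since $W=2\sqrt ND$ is always admissible.

There are two natural reference values for the number $n$ of measurements. The first, for bounded $X_\varepsilon$, is
$$n_*=\sigma^2w(X_\varepsilon)^2/\varepsilon^2. \tag{1}$$
For a nondegenerate quadratic function, averaging has asymptotic error $\sigma^2\operatorname{tr}(\nabla^2f)^{-1}/(2n)$ by [1]. In this case $w(X_\varepsilon)^2$ is of order $\varepsilon\operatorname{tr}(\nabla^2f)^{-1}$, so the error equals $\varepsilon$ for $n$ of order $n_*$.

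The value (1) is also relevant to any convex function that is known up to a linear term. One can then minimize $f(x)+\sigma(\bar\xi,x)$, where $\bar\xi$ is the mean of the noise vectors. By Markov's inequality, the result lies in $X_\varepsilon$ with probability at least $1-\sqrt{n_*/n}$.

The second reference value is the standard bound for the subgradient method with averaging [4]:
$$\frac{(G^2+N\sigma^2)D^2}{\varepsilon^2}=\frac{G^2D^2}{\varepsilon^2}+J\,\frac{\sigma^2W^2}{\varepsilon^2},\qquad J\triangleq\frac{ND^2}{W^2}. \tag{2}$$
The number $J$ lies between $1/4$ and $N$. It measures how thin the level set is compared with a ball.

## 3. THE METHOD

Put $\ell=1+\ln(GD/\varepsilon)$ and
$$K=\lceil J^{1/3}\rceil,\qquad \lambda=\frac{K(K+1)\varepsilon}{D^2},\qquad \gamma=\frac{2^{-13}\varepsilon}{KG^2+\ell N\sigma^2},\qquad m=\Big\lceil\frac{\ln 50K}{\gamma\lambda}\Big\rceil,$$
$$r=1-\gamma\lambda,\qquad q=r^m,\qquad T=r^2\gamma\sigma^2/(1+r).$$

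The inner process is stochastic approximation with a constant step, attracted to a center $c$ and given a drift $\theta$:
$$u_j=c+r(v_{j-1}-c)+\gamma\theta,\qquad v_j=u_j-\gamma y(u_j),\qquad j=1,\dots,m. \tag{3}$$
It starts from $v_0=c-\gamma\sigma\xi_0$, where $\xi_0$ is a fresh, artificially generated standard Gaussian vector. It returns $d=\lambda(c-v_m)/(1-q)$.

The outer process starts from $z_0=\hat x_0=x_0$ and $\theta_0=0$. For $k=0,\dots,K-1$, let $d_k$ be the vector returned by (3) with drift $\theta_k$ and center
$$c_k=\hat x_k+\frac2{k+2}(z_k-\hat x_k).$$
Then put
$$z_{k+1}=z_k-\frac{k+1}{8\lambda}d_k,\qquad \hat x_{k+1}=\hat x_k+\frac2{k+2}(z_{k+1}-\hat x_k),\qquad \theta_{k+1}=\theta_k+4\sqrt{\lambda T}\,\zeta_k, \tag{4}$$
where the $\zeta_k$ are fresh standard Gaussian vectors.

Finally, make $m$ ordinary steps $x\mapsto x-\gamma y(x)$ starting from $\hat x_K$. The result $\bar x$ is the arithmetic mean of the $m$ points measured in this last stage. The whole method stores a fixed number of vectors.

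**THEOREM 1.** Under conditions 1–3 we have $\mathbf Mf(\bar x)-f^*\le29\varepsilon$, and the number of measurements satisfies
$$n\le C\ell^2\Big(\frac{G^2D^2}{\varepsilon^2}+J^{2/3}\,\frac{\sigma^2W^2}{\varepsilon^2}\Big). \tag{5}$$

The proofs are collected in the Appendix. Condition 3 remains true when $\varepsilon$ is decreased, so mean error $\varepsilon$ is obtained by changing $C$. Compared with (2), the noise term is divided by $J^{1/3}$ and the other term is unchanged, apart from the factor $\ell^2$. The gain matters when noise dominates, that is, when $N\sigma^2\gg G^2$.

The reason for the gain is as follows. As a solver of a proximal problem, (3) has an error bound of order $\gamma N\sigma^2$, and the usual analysis of acceleration would multiply this by $K$ [13]. However, (3) computes an almost unbiased gradient of another function, a Gaussian smoothing of $f$ in the exponent. Passing to that function costs about $\ell\gamma N\sigma^2$, and this cost is paid once.

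There remains the variance of $d_k$, which is large where $f$ is flat in many directions. In exactly such places, a random linear perturbation lowers the smoothed function on average, and the increments of $\theta_k$ offset the variance. Removing the accumulated perturbation at the end costs an amount governed by $W$.

Restarts replace $D$ by the radius of the level set.

**COROLLARY.** Let conditions 1 and 2 hold. Suppose that numbers $R$ and $w$ are known such that $|x-x^*|\le R$ on $X_\varepsilon$, $w(X_\varepsilon)\le w$, and $R/3\le w\le\sqrt NR$. Put $S=\lceil\log_2(2+D/R)\rceil$. Then a point of $X_\varepsilon$ can be found with probability at least $0.8$ using
$$n\le CS\ln(2S)\Big(1+\ln\frac{GR}\varepsilon\Big)^2\;\frac{G^2R^2+\sigma^2(NR^2)^{2/3}w^{2/3}}{\varepsilon^2}$$
measurements.

The exact radius and width always satisfy $R/3\le w\le\sqrt NR$. For these values the bound is at most
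$$G^2R^2/\varepsilon^2+N^{2/3}n_* \tag{6}$$
up to logarithmic factors. The same argument applied to (2) gives $N$ in place of $N^{2/3}$.

For example, let $f(x)-f^*\ge a\sum_i|(e_i,x-x^*)|$, where $a>0$ is known and the orthonormal basis $e_i$ is unknown. Then $R\le\varepsilon/a$ and $w(X_\varepsilon)\le(\varepsilon/a)\sqrt{2\ln2N}$. Up to logarithms, $(G^2+N^{2/3}\sigma^2)/a^2$ measurements suffice, whereas the standard bound is $(G^2+N\sigma^2)/a^2$.

## 4. LOWER BOUND

We now admit arbitrary methods. They may be randomized, may measure anywhere in $R^N$, and may have unlimited memory.

**THEOREM 2.** Let $L,n\ge1$ be integers such that
$$N\ge2^{16}L^3\ln(4nL),\qquad n\le10^{-6}\sigma^2N/L. \tag{7}$$
There is a convex function $f_0$, together with a deterministic choice of subgradient $g$, that satisfies conditions 1–3 with
$$x_0=0,\qquad D=1,\qquad\varepsilon=1/4,\qquad G=66L,\qquad W=\sqrt N/(16L).$$
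For this function $w(X_\varepsilon)\le W$, and $|x-x^*|\le3\sqrt L$ on $X_\varepsilon$. For any method using $n$ measurements, there is a function $f$, obtained from $f_0$ by an orthogonal change of variables, on which the result $\tilde x$ of the method satisfies $f(\tilde x)-f^*\ge2\varepsilon$ with probability at least $0.9$.

Here $J=256L^2$, and the second inequality in (7) reads
$$n\le10^{-6}J^{1/2}\sigma^2W^2/\varepsilon^2.$$
Take $\sigma=L$, with $L$ a small constant multiple of $(N/\ln N)^{1/3}$. Then $n_*$, $\sigma^2W^2/\varepsilon^2$, $G^2D^2/\varepsilon^2$ and $G^2R^2/\varepsilon^2$ are all $O(N)$. Nevertheless, every method needs at least a constant multiple of $NL$ measurements, even if it knows the function up to its orientation.

## 5. COMPARISON OF THE BOUNDS

Disregarding logarithmic factors, the best possible exponent of $J$ in (5) lies between $1/2$ and $2/3$. The best possible exponent of $N$ in (6) lies between $1/3$ and $2/3$. In both cases this excludes the value $0$, suggested by the regular theory, and the value $1$, given by the standard bound. The exact exponents are not determined here.

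Theorem 2 concerns finite $n$ and does not contradict the asymptotic results of [1, 5, 6]. The proof of Theorem 1 uses the Gaussian form of $\xi$. Any other unbiased noise may be included in $g$, but it is then charged at the usual rate through $G$.

## APPENDIX

**1.** We begin with notation and five lemmas. For a probability law $\mu$ with finite second moment, $\bar\mu$ is its mean and $V(\mu)$ is the trace of its covariance. We write $\mathrm{KL}$ for relative entropy and $\rho$ for the quadratic Wasserstein distance. A random vector appearing as an argument stands for its law. We use the inequalities $0<r<1$ and $q\le1/50$, which are checked in item 2a, and $T\le\gamma\sigma^2/2$.

Let $s^2=T/\lambda$, and let $\nu_c$ be the Gaussian law with mean $c$ and covariance $s^2I$. Put
$$f_\theta(x)=f(x)-(\theta,x-x^*),\qquad F_{\theta,c}(\mu)=\int f_\theta\,d\mu+T\,\mathrm{KL}(\mu\|\nu_c),\qquad U_\theta(c)=\min_\mu F_{\theta,c}(\mu).$$
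By the Gibbs variational principle, $U_\theta(c)=-T\ln\int e^{-f_\theta/T}d\nu_c$, and the minimum is attained at the law $\pi_{\theta,c}$ proportional to $e^{-f_\theta/T}\nu_c$. As a minimum of affine functions, $U_\theta(c)$ is concave in $\theta$.

Comparison of Gaussian densities gives
$$F_{\theta,x}(\mu)=F_{\theta,c}(\mu)+\tfrac\lambda2\big(|\bar\mu-x|^2-|\bar\mu-c|^2\big). \tag{A.1}$$
By Jensen's inequality, $F_{\theta,\bar\mu}(\mu)\ge f_\theta(\bar\mu)$. Together with (A.1), this gives
$$U_\theta(c)\ge\min_x\big[f_\theta(x)+\tfrac\lambda2|x-c|^2\big]. \tag{A.2}$$

**LEMMA 1** [21, Ch. 11]. Let $X$ have finite second moment, and let $X'=a+r(X-a)+s\sqrt{1-r^2}\,\zeta$ with $\zeta$ independent of $X$. If $\mathrm{KL}(\mu\|\nu_a)<\infty$, then
$$\tfrac\lambda2\rho^2(X',\mu)\le r\tfrac\lambda2\rho^2(X,\mu)+(1-r)T\big[\mathrm{KL}(\mu\|\nu_a)-\mathrm{KL}(X'\|\nu_a)\big].$$

This is the evolution variational inequality for the Ornstein–Uhlenbeck flow,
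$$\tfrac12\tfrac d{dt}\rho^2(X_t,\mu)+\tfrac\lambda2\rho^2(X_t,\mu)\le T\big[\mathrm{KL}(\mu\|\nu_a)-\mathrm{KL}(X_t\|\nu_a)\big],$$
integrated up to the time when $e^{-\lambda t}=r$, using the fact that $\mathrm{KL}(X_t\|\nu_a)$ is nonincreasing.

**LEMMA 2** [22]. Let a law have density proportional to $\exp(-\phi(x)-|x|^2/(2t^2))$ with $\phi$ convex. Then the variance of any Lipschitz function $\psi$ is at most $t^2\mathbf M|\nabla\psi|^2$. In particular, the covariance of this law is at most $t^2I$.

**LEMMA 3.** Fix $c$ and $\theta$ in (3). Put $\pi=\pi_{\theta,c}$, $h=\lambda(c-\bar\pi)$, $\bar d=\mathbf Md$, and $\delta=\gamma G^2+(\gamma\lambda+q)\gamma\sigma^2N$. Then, for every $x$,
$$U_\theta(x)\ge U_\theta(c)+(\bar d,x-c)-\frac{q|\bar d|^2}{2\lambda}-\frac\delta2. \tag{A.3}$$
Moreover,
$$\mathbf M|d-h|^2\le5\big(\lambda^2V(\pi)+q|h|^2+\lambda\delta\big). \tag{A.4}$$

Proof. Write $y(u_j)=g_j+\sigma\xi_j$, $v'_j=u_j-\gamma g_j$, and $v'_0=c$. Then $v_j=v_j'-\gamma\sigma\xi_j$, with $\xi_j$ independent of $v'_j$. The definition of $T$ gives $r\gamma\sigma=s\sqrt{1-r^2}$. Hence $u_j$ is obtained from $v'_{j-1}$ as in Lemma 1, with $a=c+\theta/\lambda$. Also, $\int f\,d\mu+T\,\mathrm{KL}(\mu\|\nu_a)$ differs from $F_{\theta,c}(\mu)$ by a constant.

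Couple $u_j$ optimally with a vector of law $\mu$, chosen conditionally independent of $g_j$ given $u_j$. Condition 2 yields
$$\rho^2(v_j',\mu)\le\rho^2(u_j,\mu)+2\gamma\Big[\int f\,d\mu-\mathbf Mf(u_j)\Big]+\gamma^2G^2.$$
Multiply by $\lambda/2$ and apply Lemma 1. Since $\gamma\lambda=1-r$ and $F_{\theta,c}(u_j)\ge U_\theta(c)$,
$$\tfrac\lambda2\rho^2(v'_j,\mu)\le r\tfrac\lambda2\rho^2(v'_{j-1},\mu)+(1-r)\big[F_{\theta,c}(\mu)-U_\theta(c)+\gamma G^2/2\big].$$
After $m$ steps,
$$\tfrac\lambda2\rho^2(v'_m,\mu)\le(1-q)\big[F_{\theta,c}(\mu)-U_\theta(c)+\gamma G^2/2\big]+q\tfrac\lambda2\big(|\bar\mu-c|^2+V(\mu)\big). \tag{A.5}$$

First take $\mu=\pi_{\theta,x}$. By Lemma 2, $\lambda V(\mu)\le NT$. Furthermore, $\rho(v'_m,\mu)\ge|\mathbf Mv'_m-\bar\mu|$ and $\mathbf Mv'_m=c-(1-q)\bar d/\lambda$. Substituting these relations and (A.1) into (A.5), and dividing by $1-q$, we get
$$U_\theta(x)-U_\theta(c)\ge(\bar d,\bar\mu-c)+\frac\lambda2|\bar\mu-x|^2+\frac{(1-q)|\bar d|^2}{2\lambda}-\frac{\gamma G^2}2-\frac{qNT}{2(1-q)}.$$
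The first two terms on the right sum to at least $(\bar d,x-c)-|\bar d|^2/(2\lambda)$. The last two sum to at least $-\delta/2$. This proves (A.3).

Next take $\mu=\pi$. Then (A.5) gives
$$\lambda^2\rho^2(v'_m,\pi)\le\lambda\gamma G^2+q|h|^2+q\lambda^2V(\pi).$$
We also have
$$\mathbf M|v_m-\bar\pi|^2\le2V(\pi)+2\rho^2(v_m',\pi)+\gamma^2\sigma^2N,\qquad(1-q)(d-h)=\lambda(\bar\pi-v_m)+qh.$$
Therefore
$$\mathbf M|d-h|^2\le\frac2{(1-q)^2}\big[(2+2q)\lambda^2V(\pi)+(2q+q^2)|h|^2+2\lambda\delta\big],$$
and (A.4) follows from $q\le1/50$.

**LEMMA 4.** Let $\pi=\pi_{\theta,c}$ and $\theta'=\theta+4\sqrt{\lambda T}\,\zeta$. For every $x$,
$$\mathbf MU_{\theta'}(x)\le U_\theta(c)+\tfrac\lambda2\big(|\bar\pi-x|^2-|\bar\pi-c|^2\big)-\tfrac32\lambda V(\pi).$$

Proof. Let $X$ have law $\pi$ and be independent of $\zeta$, and put $Y=X+s\zeta$. Let $\pi_Y$ be the conditional law of $X$ given $Y$, and let $\Sigma_Y$ be its covariance. Lemma 2 gives $\Sigma_Y\le s^2I/2$. Differentiation under the integral sign shows that the map $Y\mapsto\bar\pi_Y$ has Jacobian $\Sigma_Y/s^2$.

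Apply Lemma 2 to the joint law of $(X,s\zeta)$ and to each coordinate of $\bar\pi_Y$:
$$\mathbf M|\bar\pi_Y-\bar\pi|^2\le2s^{-2}\,\mathbf M\operatorname{tr}\Sigma_Y^2\le\mathbf M\operatorname{tr}\Sigma_Y.$$
The decomposition of the variance now gives $V(\pi)\le2\mathbf M\operatorname{tr}\Sigma_Y$. By Gaussian integration by parts,
$$\mathbf M(\zeta,\bar\pi_Y)=s^{-1}\mathbf M\operatorname{tr}\Sigma_Y\ge V(\pi)/(2s).$$

The difference $\mathbf M\,\mathrm{KL}(\pi_Y\|\nu_x)-\mathrm{KL}(\pi\|\nu_x)$ is the mutual information of $X$ and $Y$. It is at most $\mathbf M\,\mathrm{KL}(\nu_X\|\nu_{\bar\pi})=V(\pi)/(2s^2)$. Since $\sqrt{\lambda T}=\lambda s$, we obtain
$$\mathbf MU_{\theta'}(x)\le\mathbf MF_{\theta',x}(\pi_Y)\le F_{\theta,x}(\pi)+\tfrac12\lambda V(\pi)-2\lambda V(\pi).$$
It remains to apply (A.1).

**LEMMA 5.** Let
$$\Psi(\theta)=\max_x\Big[(\theta,x-x^*)-\frac{f(x)-f^*}2-\frac{\varepsilon|x-x^*|^2}{4D^2}\Big].$$
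If $0\le\tau\le\varepsilon/(8W)$, then $\mathbf M\Psi(\tau\zeta)\le\varepsilon$.

Proof. By Markov's inequality, $\max_{x\in Q}(\tau\zeta,x-x^*)\le\varepsilon/4$ with probability at least $1/2$. For an arbitrary $x$ put
$$t=\max\{1,\ (f(x)-f^*)/\varepsilon,\ |x-x^*|/D\}.$$
By convexity, $x^*+(x-x^*)/t\in Q$. Thus, on the event just described,
$$(\tau\zeta,x-x^*)\le\frac{t\varepsilon}4\le\frac{f(x)-f^*}4+\frac\varepsilon4\Big(1+\frac{|x-x^*|^2}{D^2}\Big),$$
and hence $\Psi(\tau\zeta)\le\varepsilon/4$.

The function $\Psi$ is nonnegative, and its gradient is Lipschitz with constant $2D^2/\varepsilon$. Therefore $|\nabla\Psi|^2\le4D^2\Psi/\varepsilon$, so $\sqrt\Psi$ is Lipschitz with constant $D/\sqrt\varepsilon$. By Lemma 2 and $D\le W$, the standard deviation of $\sqrt{\Psi(\tau\zeta)}$ is at most $\sqrt\varepsilon/8$. This variable has a median at most $\sqrt\varepsilon/2$, so its mean is at most $5\sqrt\varepsilon/8$. Consequently $\mathbf M\Psi(\tau\zeta)\le26\varepsilon/64$.

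**2. Proof of Theorem 1.**

a) *The parameters.* The set $Q$ contains the ball of radius $\varepsilon/G$ about $x^*$. Hence $W\ge(\varepsilon/G)(1+\mathbf M|\zeta|)\ge\sqrt N\varepsilon/G$. It follows that
$$1/4\le J\le G^2D^2/\varepsilon^2,\qquad K^3\le8J.$$
The definitions then give
$$\gamma\lambda\le2^{-12}K/J\le2^{-9}/K,\qquad q\le1/(50K),\qquad K\delta\le\varepsilon,\qquad NT\le\varepsilon/\ell.$$
The number of measurements is
$$(K+1)m\le\frac{2(K+1)\ln50K}{\gamma\lambda}=2^{14}\ln(50K)\,\frac{D^2}{\varepsilon^2}\Big(G^2+\frac{\ell N\sigma^2}K\Big).$$
Since $\ln50K\le C\ell$ and $ND^2/K\le J^{2/3}W^2$, this proves (5).

For $k\le K$, the vector $\theta_k$ is centered Gaussian with covariance $\tau_k^2I$, where
$$\tau_k^2\le16K\lambda T\le2^{-9}K^3\varepsilon^2/(ND^2)\le\varepsilon^2/(64W^2).$$
By Lemma 5, $\mathbf M\Psi(\theta_k)\le\varepsilon$.

To estimate $U^*\triangleq U_0(x^*)$, take for $\mu$ the Gaussian law with mean $x^*$ and covariance $s_0^2I$, where $s_0=\min\{s,\varepsilon/(G\sqrt N)\}$. Then $\int f\,d\mu\le f^*+\varepsilon$. Since $Ns^2=NT/\lambda\le D^2$, we have $\mathrm{KL}(\mu\|\nu_{x^*})\le N\ln(s/s_0)\le N\ell$. Thus $U^*\le f^*+2\varepsilon$.

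b) *One outer step.* Put
$$a_k=\frac{k+1}{8\lambda},\qquad A_k=\frac{k(k+1)}{16\lambda},\qquad\beta=\frac{k+1}{4(k+2)}\in\Big[\frac18,\frac14\Big].$$
Then
$$A_{k+1}=A_k+a_k,\qquad a_k^2=\beta A_{k+1}/\lambda,\qquad A_{k+1}c_k=A_k\hat x_k+a_kz_k,\qquad\hat x_{k+1}=c_k-\beta d_k/\lambda.$$
Introduce
$$P_k=A_k\big(U_{\theta_k}(\hat x_k)-U^*\big)+\tfrac12|z_k-x^*|^2.$$
All the iterates have finite second moments, and $U$ grows at most quadratically, so $P_k$ is integrable.

Condition on everything preceding step $k$, and drop the index $k$ from $c,\theta,d$. Add the inequalities (A.3) for $x=\hat x_k$ and $x=x^*$ with weights $A_k$ and $a_k$:
$$A_{k+1}U_\theta(c)\le A_kU_\theta(\hat x_k)+a_kU_\theta(x^*)+a_k(\bar d,z_k-x^*)+A_{k+1}\Big(\frac{q\,\mathbf M|d|^2}{2\lambda}+\frac\delta2\Big).$$
From (4),
$$\tfrac12\mathbf M|z_{k+1}-x^*|^2=\tfrac12|z_k-x^*|^2-a_k(\bar d,z_k-x^*)+A_{k+1}\frac\beta{2\lambda}\mathbf M|d|^2.$$
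The vector $\zeta_k$ is independent of $\hat x_{k+1}$, and $\hat x_{k+1}-\bar\pi=(h-\beta d)/\lambda$. Lemma 4 therefore gives
$$\mathbf MU_{\theta_{k+1}}(\hat x_{k+1})\le U_\theta(c)+\frac1{2\lambda}\mathbf M\big[\beta^2|d|^2-2\beta(d,h)\big]-\frac32\lambda V(\pi).$$
These three relations imply
$$\mathbf MP_{k+1}\le P_k+a_k\big(U_\theta(x^*)-U^*\big)+A_{k+1}\Big(\frac\Delta{2\lambda}-\frac32\lambda V(\pi)+\frac\delta2\Big), \tag{A.6}$$
where $\Delta=\mathbf M[\beta|d-h|^2-\beta|h|^2+(\beta^2+q)|d|^2]$.

Using $|d|^2\le2|h|^2+2|d-h|^2$, we find
$$\Delta\le(\beta+2\beta^2+2q)\,\mathbf M|d-h|^2-(\beta-2\beta^2-2q)|h|^2\le\tfrac12\mathbf M|d-h|^2-\tfrac1{20}|h|^2.$$
By (A.4) and $q\le1/50$, we have $\Delta\le\frac52(\lambda^2V(\pi)+\lambda\delta)$. The last bracket in (A.6) is therefore at most $2\delta$, whatever the value of $V(\pi)$.

Now take full expectations. Concavity in $\theta$ gives $\mathbf MU_{\theta_k}(x^*)\le U^*$. Hence
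$$\mathbf MP_k\le D^2/2+2KA_K\delta\le D^2/2+2A_K\varepsilon,\qquad k\le K. \tag{A.7}$$

c) *Removal of the perturbation.* Let $E(c)=\min_x[f(x)-f^*+\frac\lambda2|x-c|^2]\ge0$. Since $\lambda\ge2\varepsilon/D^2$,
$$\frac{\varepsilon|x-x^*|^2}{4D^2}\le\frac\lambda4|x-c|^2+\frac{\varepsilon|c-x^*|^2}{2D^2}.$$
From this, (A.2), and the definition of $\Psi$,
$$U_\theta(c)-f^*\ge\tfrac12E(c)-\Psi(\theta)-\frac{\varepsilon|c-x^*|^2}{2D^2}.$$

Put $Z=\max_{k\le K}\mathbf M|z_k-x^*|^2$. Each $\hat x_k$ is a fixed convex combination of the $z_i$, so $\mathbf M|\hat x_k-x^*|^2\le Z$. Substitute into (A.7), using $A_K=D^2/(16\varepsilon)$ and the bounds of item a:
$$\tfrac12A_k\mathbf ME(\hat x_k)+\tfrac12\mathbf M|z_k-x^*|^2\le\frac{D^2}2+5A_K\varepsilon+\frac Z{32}=\frac{13}{16}D^2+\frac Z{32}.$$
Maximizing over $k$ gives $Z\le2D^2$. Taking $k=K$ then gives $\mathbf ME(\hat x_K)\le28\varepsilon$.

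d) *The last stage.* Condition on $\hat x_K$ and fix any $x$. Summing the changes in the squared distance to $x$ over the last $m$ steps, and using convexity, we obtain
$$\mathbf Mf(\bar x)\le f(x)+\frac{|x-\hat x_K|^2}{2\gamma m}+\frac{\gamma(G^2+N\sigma^2)}2.$$
Since $\gamma m\lambda\ge1$, the minimum of the right side over $x$ is at most $f^*+E(\hat x_K)+\varepsilon$. This proves the theorem.

**3. Proof of the Corollary.** By convexity, $X_{t\varepsilon}-x^*\subset t(X_\varepsilon-x^*)$ for $t\ge1$. Also $R\ge\varepsilon/G$. Take in turn $t=2^S,2^{S-1},\dots,2$, and suppose that a point within $24tR$ of $x^*$ is available. This is true initially.

Apply Theorem 1 with distance bound $24tR$ and $W=t(24R+w)$ so as to obtain mean error $t\varepsilon$. The bound (5) does not depend on $t$. With probability at least $3/4$ the result lies in $X_{4t\varepsilon}$, hence within $4tR$ of $x^*$.

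Make $C\ln(2S)$ such runs from the same point. With probability at least $1-1/(10S)$, more than half of the results are within $4tR$ of $x^*$. Choose a result that has more than half of the results within distance $8tR$. It lies within $12tR$ of $x^*$ and serves as the next starting point.

After the stage $t=2$, make one run with distance bound $24R$ and mean error $\varepsilon/10$. Its result lies in $X_\varepsilon$ with probability at least $0.9$. Adding the costs and the failure probabilities proves the assertion.

**4. Proof of Theorem 2.**

a) *The function.* Let $e_1,\dots,e_L$ be orthonormal vectors, $B=64L$, and $b=L^{-1/2}$. For $0\le j\le L$ put
$$H_j(x)=\max\{(v,x):\ |v|\le B,\ |(v,e_i)|\le b\ \text{ for }i\le j\},$$
$$\varphi_j(x)=\max\Big\{1,\ \max_{1\le i\le j}\big[3-i/L-2\sqrt L\,(e_i,x)\big]\Big\}.$$
Let $h_j(x)$ be the maximizer of least norm in the first formula. Let $\varphi'_j(x)$ be the gradient of the first active piece in the second, the constant piece being counted first. Define
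$$f=\max_{0\le p\le1}\big[pH_L+(1-p^2)\varphi_L\big],\qquad p_j=\min\Big\{1,\frac{H_j}{2\varphi_j}\Big\},\qquad g_j=p_jh_j+(1-p_j^2)\varphi_j'.$$

The function $f$ is convex, and $f\ge\max\{H_L,\varphi_L\}$. The maximum over $p$ is attained at $p_L$. Hence $g_L$ is a subgradient of $f$, and $|g_L|\le66L$. We use $g=g_L$ in the measurements. Different choices of the $e_i$ give orthogonal transformations of a single function $f_0$.

Project a point onto the span of the $e_i$ and truncate its coordinates to $[0,b]$. This does not increase $\varphi_L$. Nor does it increase $H_L$, which is convex and invariant under sign changes of coordinates in an orthonormal basis extending the $e_i$. Thus there is a minimizer with $|x^*|\le1$.

At the point $b\sum e_i$ we have $H_L\le1$ and $\varphi_L=1$. Therefore $f^*\le5/4$ and $X_\varepsilon\subset\{H_L\le3/2\}$. By polarity, $\{H_L\le1\}$ is the convex hull of the ball of radius $1/B$ and the points $\pm\sqrt Le_i$. This gives the stated radius of $X_\varepsilon$. By (7), it also gives
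$$1+w(X_\varepsilon)\le1+\tfrac32\big(\sqrt N/B+\sqrt{2L\ln2L}\big)\le4\sqrt N/B=W.$$

Let $\Pi_j$ be the projection onto the orthogonal complement of $e_1,\dots,e_j$. Then $H_j(x)\ge B|\Pi_jx|$. If $\Pi_jx=0$, then $h_i(x)=h_j(x)$ for all $i\ge j$.

If $\Pi_jx\ne0$, project $tx$ onto $\{v:|(v,e_i)|\le b,\ i\le j\}$, choosing $t>0$ so that the projection $h$ has norm $B$. The projection inequality shows that every $v$ admissible for $H_j$ satisfies $|v-h|^2\le2t(h-v,x)$. Hence $h=h_j(x)$, and
$$\Pi_jh_j=t\,\Pi_jx,\qquad t\le B/|\Pi_jx|,\qquad|v-h_j|^2\le2t\big(H_j(x)-(v,x)\big). \tag{A.8}$$

Finally, put $\kappa=1/(2\sqrt L)$ and $\alpha_j(x)=|(e_j,x)|/|\Pi_{j-1}x|$, with the convention $0/0=0$.

b) *Later directions are invisible.* We claim that, for $1\le j\le L$, the conditions
$$\alpha_j(x)\le\kappa,\qquad\alpha_i(x)\le b/B\quad\text{for all }i>j \tag{A.9}$$
imply $g_L(x)=g_j(x)$ and $f(x)\ge7/4$.

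For $i>j$ we have $|(e_i,x)|\le(b/B)|\Pi_jx|$. By (A.8), $h_j$ is admissible for $H_L$. Thus $h_L=h_j$ and $H_L=H_j$, and we denote this common value by $H$. Each piece of $\varphi_L$ with $i>j$ is at most $3-(j+1)/L+2H/B^2$.

If $H\ge8$, these pieces are at most $H/2$. Then either $\varphi_L=\varphi_j$ with the same first active piece, or $p_L=p_j=1$. In both cases $g_L=g_j$, and $f\ge8$.

If $H<8$, then $|\Pi_{j-1}x|\le2|\Pi_jx|\le16/B$, so $2\sqrt L\,|(e_j,x)|\le1/(4L)$. The $j$th piece is therefore at least $3-j/L-1/(4L)\ge7/4$, and it exceeds all later pieces. The claim follows.

c) *The current direction is only weakly visible.* Put
$$\varphi^\circ=\max\{\varphi_{j-1},\,3-j/L\},\qquad p^\circ=\min\{1,\,H_{j-1}/(2\varphi^\circ)\},\qquad g_j^\circ=p^\circ h_{j-1}.$$
The field $g_j^\circ$ depends only on $e_1,\dots,e_{j-1}$. We claim that
$$|g_j(x)-g_j^\circ(x)|\le130\sqrt L\qquad\text{if }\alpha\triangleq\alpha_j(x)\le\kappa. \tag{A.10}$$

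If $\Pi_{j-1}x=0$, then $p_jh_j=g_j^\circ$ and the claim is immediate. Otherwise, let $t$ be the number in (A.8) for the index $j-1$. The vector $h_{j-1}-t(e_j,x)e_j$ is admissible for $H_j$, so
$$0\le H_{j-1}-H_j\le t(e_j,x)^2\le\alpha^2H_{j-1}.$$
By (A.8) with $v=h_j$,
$$|h_j-h_{j-1}|\le\sqrt2\,t|(e_j,x)|\le\sqrt2B\alpha.$$
Moreover, $|\varphi_j-\varphi^\circ|\le2\sqrt L\,|(e_j,x)|\le\alpha H_{j-1}/2$.

Write $p^\circ=1/\max\{1,2\varphi^\circ/H_{j-1}\}$. Replacing $\varphi^\circ$ by $\varphi_j$ changes this quantity by at most $\alpha$. Then replacing $H_{j-1}$ by $H_j$ changes it by at most $\alpha^2$. Consequently
$$|g_j-g_j^\circ|\le2\sqrt L+4B\alpha\le130\sqrt L.$$

d) *An auxiliary experiment.* Choose the orthonormal system $e_i$ uniformly at random. Divide the $n$ measurement points and the result $\tilde x$ into $L$ consecutive groups, each of size at most $n_1=\lceil(n+1)/L\rceil$. In the auxiliary experiment, a point $x$ of group $j$ receives the answer $g_j(x)+\sigma\xi$ if $\alpha_j(x)\le\kappa$, and $g_j^\circ(x)+\sigma\xi$ otherwise.

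Suppose that a point $x$ is conditionally independent of $e_i$ given $e_1,\dots,e_{i-1}$. The vector $e_i$ is then uniform on the unit sphere of a subspace of dimension at least $N/2$. The spherical cap bound [23] gives
$$\mathbf P\{\alpha_i(x)>a\}\le2\exp(-Na^2/4). \tag{A.11}$$
This applies to the points of group $j$ and to every $i>j$. By (7), the probability that the second condition in (A.9) fails at some point is at most $2(n+1)L(4nL)^{-4}\le1/64$.

Let $\mathcal E_j$ be the event that $\alpha_j>\kappa$ at some point of group $j$. Compare the auxiliary experiment with one in which every answer in group $j$ is $g_j^\circ+\sigma\xi$. In the latter experiment (A.11) applies with $i=j$, so $\mathcal E_j$ has probability at most $2n_1e^{-N/(16L)}$.

At most $n_1-1\le n/L$ answers of group $j$ influence its points. By (A.10), the conditional means of each such answer in the two experiments differ by at most $130\sqrt L$. Successive Gaussian integration bounds the second moment of the likelihood ratio, under the comparison law, by
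$$\exp(130^2n/\sigma^2)\le e^{N/(32L)}.$$
The Cauchy–Schwarz inequality gives $\mathbf P(\mathcal E_j)\le\sqrt{2n_1}\,e^{-N/(64L)}$. By (7), the sum of these probabilities over $j$ is less than $1/64$.

Thus, with probability greater than $0.9$, every point satisfies (A.9) for its own group. On this event, item b shows by induction that the auxiliary and actual experiments coincide when they use the same noise and randomization. It also shows that $f(\tilde x)-f^*\ge7/4-5/4=1/2$. The probability bound holds on average over the $e_i$, and hence for some fixed choice of them. The theorem is proved.

## LITERATURE CITED

1. B. T. Polyak, "New method of stochastic approximation type," Autom. Remote Control, 51, No. 7, 937–946 (1990).
2. D. Ruppert, "Efficient estimations from a slowly convergent Robbins–Monro process," Technical Report 781, Cornell University (1988).
3. B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," SIAM J. Control Optim., 30, No. 4, 838–855 (1992).
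4. A. S. Nemirovskii and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley (1983).
5. J. C. Duchi and F. Ruan, "Asymptotic optimality in stochastic optimization," Ann. Statist., 49, No. 1, 21–48 (2021).
6. D. Davis, D. Drusvyatskiy, and L. Jiang, "Asymptotic normality and optimality in nonsmooth stochastic approximation," Ann. Statist., 52, No. 4 (2024).
7. L. Jiang and A. Pananjady, "Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation?" arXiv:2603.25657 (2026).
8. S. Chatterjee, J. Duchi, J. Lafferty, and Y. Zhu, "Local minimax complexity of stochastic convex optimization," Adv. Neural Inf. Process. Syst., 29 (2016).
9. A. Juditsky and Yu. Nesterov, "Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization," Stoch. Syst., 4, No. 1, 44–80 (2014).
10. O. Güler, "New proximal point algorithms for convex minimization," SIAM J. Optim., 2, No. 4, 649–664 (1992).
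11. G. Lan, "Gradient sliding for composite optimization," Math. Program., 159, 201–235 (2016).
12. A. Kulunchakov and J. Mairal, "A generic acceleration framework for stochastic composite optimization," Adv. Neural Inf. Process. Syst., 32 (2019).
13. O. Devolder, F. Glineur, and Yu. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," Math. Program., 146, 37–75 (2014).
14. P. Chaudhari, A. Choromanska, S. Soatto, et al., "Entropy-SGD: Biasing gradient descent into wide valleys," Int. Conf. on Learning Representations (2017).
15. A. Durmus, S. Majewski, and B. Miasojedow, "Analysis of Langevin Monte Carlo via convex optimization," J. Mach. Learn. Res., 20, No. 73 (2019).
16. L. Devroye, G. Lugosi, and G. Neu, "Prediction by random-walk perturbation," Conf. on Learning Theory (2013).
17. F. Areces, J. C. Duchi, and M. Sommers, "Random tilts to find stationary points in stochastic convex optimization," arXiv:2609.17798 (2026).
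18. A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," IEEE Trans. Inf. Theory, 68, No. 11 (2022).
19. A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," J. Complexity, 10, No. 4, 451–463 (1994).
20. S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, "Complexity of highly parallel non-smooth convex optimization," Adv. Neural Inf. Process. Syst., 32 (2019).
21. L. Ambrosio, N. Gigli, and G. Savaré, Gradient Flows in Metric Spaces and in the Space of Probability Measures, 2nd ed., Birkhäuser (2008).
22. H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," J. Funct. Anal., 22, 366–389 (1976).
23. K. Ball, "An elementary introduction to modern convex geometry," in: Flavors of Geometry, Cambridge University Press (1997), pp. 1–58.
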